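\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\arabic{subsubsection}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}

\title{A Short Proof of Stability and Tracking for Adaptive Formation Control under Complete Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teams of unmanned vehicles must often hold a formation without a reliable model of their own dynamics. Norouzi, Zhou, and Yuan addressed this task by combining a distributed estimator of a virtual leader with a cooperative neural network controller. Their main theorem states that, if the vehicle states stay in compact sets, the closed loop is uniformly ultimately bounded and the position errors converge exponentially to a small neighborhood of zero. We give a shorter proof in the same setting: a bounded leader, an undirected follower graph, an exponentially convergent estimator, and zero initial weights. The proof applies the variation-of-constants formula twice, once to the weights and once to the position error shifted by a multiple of the momentum. It needs no approximation theorem and no Lyapunov function for the control layer. With the other coefficients fixed, the radius of the neighborhood is inversely proportional to the smallest eigenvalue of the velocity gains. We also verify that the estimator can be tuned as required, and that the compactness hypothesis holds for bounded initial states once the velocity gains are large enough.
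\end{abstract}

\section{Introduction}

Groups of aerial, ground, and underwater vehicles are used for surveying, monitoring, and search missions in which the members must keep prescribed relative positions. A common approach is to let every vehicle follow a virtual leader at a fixed offset. A distributed implementation faces two obstacles: only some vehicles observe the leader, and the inertia, damping, and restoring forces are poorly known. Li et al.\ \cite{li} showed that a discontinuous protocol lets linear agents track a leader whose input is bounded but unknown. Yuan et al.\ \cite{yuan} used a protocol of this kind as an estimator and coupled it to neural network (NN) controllers for uncertain mechanical systems with known inertia. Jandaghi et al.\ \cite{jan1,jan2} treated unknown inertia for leaders without inputs. Norouzi, Zhou, and Yuan \cite{nzy} allowed unknown inertia and a driven leader together, with NN weights shared between neighbors.

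The analysis in \cite{nzy}, like the closely related one in \cite{jan1}, has three stages. First, the virtual control is differentiated, and the resulting uncertainty is represented by ideal NN weights through an approximation theorem. Second, a Lyapunov function of the tracking and weight errors gives boundedness. Finally, the weight bound is inserted into a second Lyapunov estimate to obtain tracking. Both estimates involve splitting a gain matrix and completing squares.

In this paper, we prove Theorem 1 of \cite{nzy}, for the same controller and under its hypothesis that the states stay in compact sets, without these three stages. The argument has three features: (i) the weight law is read directly as a stable linear filter with bounded input; (ii) adding a multiple of the momentum to the position error cancels the velocity error and leaves a second stable filter, now with small input; and (iii) the virtual control is never differentiated, so the discontinuous term of the estimator does not enter the analysis of the controller. The tools are classical. Bounding weights by leakage is the purpose of the $\sigma$-modification of Ioannou and Kokotovi\'c \cite{ik}. The shift in (ii) is the usual correction of a slow variable in singular perturbation theory \cite{kko}, and the same device underlies the small-mass limit of the Langevin equation \cite{nelson}. Our contribution is to show that these two devices suffice for the theorem.

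\section{Methodology}

\subsection{Notation and Graph Theory}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, and $\col\{\cdot\}$ for a stack of vectors. The set of symmetric positive definite $n\times n$ matrices is $\mathbb S^n_+$, and $\lmin$, $\lmax$ denote extreme eigenvalues. The followers are indexed by $i=1,\dots,N$ and the leader by $0$. The weight $a_{ij}\ge0$ is positive when agent $i$ receives information from agent $j$. Let $\mathcal L_s$ be the Laplacian of the follower graph, and put $\mathcal L_1=\mathcal L_s+\diag\{a_{10},\dots,a_{N0}\}$. For an undirected follower graph, $y^T\mathcal L_sy=\frac12\sum_{i,j\ge1}a_{ij}(y_i-y_j)^2$. Hence $\mathcal L_s$ is positive semidefinite, and $\mathcal L_1$ is positive definite exactly when every follower is reachable from the leader.

\medskip\noindent\textbf{Lemma 1:} If $H\in\mathbb S^m_+$, $\dot y=-Hy+b$, and $\|b\|\le b^*$ on $[0,t]$, then
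\[
\|y(t)-e^{-Ht}y(0)\|\le b^*/\lmin(H).
\]
\emph{Proof.} The difference equals $\int_0^te^{-H(t-s)}b(s)\,ds$, and $\|e^{-Hs}\|=e^{-\lmin(H)s}$ for $s\ge0$. \hfill$\square$

\subsection{Radial Basis Function Neural Networks (RBF NNs)}

For $k=1,\dots,n$, let $S_k(x)\in\mathbb R^{N_n}$ be a vector of Gaussians $\exp(-\|x-\xi\|^2/\omega^2)$, with arbitrary centers $\xi$ and widths $\omega$. Collect these columns in the block diagonal matrix $S(x)=\diag\{S_1(x),\dots,S_n(x)\}\in\mathbb R^{nN_n\times n}$. A network with weight vector $W$ has output $S^T(x)W\in\mathbb R^n$. We use only the continuity of $S$ and the bound $\|S(x)\|\le\sqrt{N_n}$.

\subsection{Problem Statement}

Follower $i$ has state $x_i=\col\{p_i,\nu_i\}\in\mathbb R^{2n}$ and dynamics
\begin{equation}\label{plant}
\dot p_i=J_i\nu_i,\qquad M\dot\nu_i+F(x_i)=\tau_i,
\end{equation}
where $J_i=J(p_i)$ is orthogonal and $F(x_i)=C(p_i,\nu_i)\nu_i+D(p_i,\nu_i)\nu_i+g(p_i)$. The constant inertia $M\in\mathbb S^n_+$ and the function $F$ are unknown. As is implicit in \cite{nzy}, $F$ is continuous and $J$ is continuously differentiable. The leader state $x_0=\col\{p_0,v_0\}$ obeys $\dot p_0=v_0$ and $\dot v_0=A_0x_0+B_0r$, which we abbreviate as
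\begin{equation}\label{leader}
\dot x_0=Ax_0+Br,\qquad B=\begin{bmatrix}0\\B_0\end{bmatrix}.
\end{equation}
The goal is for $p_i$ to track $p_{r,i}=p_0+p_i^*$, where the constant offsets $p_i^*$ define the formation.

\medskip\noindent\textbf{Assumption 1:} The input $r$ is measurable and $\|r(t)\|\le r^*$ for all $t\ge0$.

\noindent\textbf{Assumption 2:} $\|x_0(t)\|\le x_0^*$ for all $t\ge0$.

\noindent\textbf{Assumption 3:} The follower graph is undirected and $\mathcal L_1$ is positive definite.

\medskip\noindent Assumption 3 is stated in the form in which \cite{nzy} uses it. The recurrence of trajectories, which is also assumed there, will not be needed.

\subsection{Distributed Adaptive Control}

\subsubsection{First Layer: Cooperative Nonlinear Estimator}

Each follower maintains an estimate $\hat x_i=\col\{\hat p_i,\hat v_i\}$ of the leader state:
\begin{equation}\label{est}
\dot{\hat x}_i=A\hat x_i+\alpha_1K_1\phi_i+\alpha_2Bf_1(K_2\phi_i),\qquad
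\phi_i=\sum_{j=0}^Na_{ij}(\hat x_i-\hat x_j).
\end{equation}
Here $\hat x_0=x_0$, $f_1(u)=u/\|u\|$ for $u\ne0$, and $f_1(0)=0$. Solutions are understood in the sense of Filippov \cite{fil}, so $f_1(0)$ may be replaced by a vector of norm at most one. Put $\tilde x=\col\{\hat x_i-x_0\}$. In \cite{nzy}, the coefficients $K_1,K_2,\alpha_1,\alpha_2$ are taken from \cite{yuan} so that the estimator converges exponentially:
\begin{equation}\label{conv}
\|\tilde x(t)\|\le\kappa e^{-\mu t}\|\tilde x(0)\|\qquad\text{for some constants }\kappa,\mu>0.
\end{equation}
We allow any coefficients with this property. For completeness, Lemma 2 below gives explicit ones and proves \eqref{conv} for them.

\subsubsection{Second Layer: Cooperative Formation Control}

The position error, virtual control, and velocity error are
\begin{equation}\label{errors}
z_{1,i}=p_i-\hat p_i-p_i^*,\qquad
\beta_i=J_i^T(\dot{\hat p}_i-H_{1,i}z_{1,i}),\qquad
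z_{2,i}=\nu_i-\beta_i .
\end{equation}
The upper block of $B$ is zero, so $\dot{\hat p}_i=\hat v_i+\alpha_1[\,I_n\ \ 0\,]K_1\phi_i$ is continuous in time. Since $J_iJ_i^T=I$,
\begin{equation}\label{z1}
\dot z_{1,i}=-H_{1,i}z_{1,i}+J_iz_{2,i}.
\end{equation}
With the $n$ weight vectors of agent $i$ stacked in $\hat W_i$, the control and update laws of \cite{nzy} are
\begin{align}
\tau_i&=S^T(x_i)\hat W_i-H_{2,i}z_{2,i}-J_i^Tz_{1,i},\label{control}\\
\dot{\hat W}_i&=-\gamma_1\bigl(S(x_i)z_{2,i}+\sigma\hat W_i\bigr)-\gamma_2\sum_{j=1}^Na_{ij}(\hat W_i-\hat W_j).\label{update}
\end{align}
We call $H_{1,i},H_{2,i}\in\mathbb S^n_+$ and $\sigma,\gamma_1,\gamma_2>0$ the \emph{control coefficients}, and set
\[
h_1=\min_i\lmin(H_{1,i}),\quad \bar h_1=\max_i\lmax(H_{1,i}),\quad
h_2=\min_i\lmin(H_{2,i}),\quad \Theta=(1+\bar h_1)(1+\sigma^{-1}).
\]

\medskip\noindent\textbf{Theorem 1:} Let Assumptions 1--3 and \eqref{conv} hold. Fix a bounded set of initial states with $\hat W_i(0)=0$, and compact sets $\Omega_i\subset\mathbb R^{2n}$. For every choice of the control coefficients, the solutions of \eqref{plant}--\eqref{est}, \eqref{control}, \eqref{update} that start in this set and satisfy $x_i(t)\in\Omega_i$ for all $i$ and all $t\ge0$ have the following properties.
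\begin{enumerate}
\renewcommand{\labelenumi}{\textit{\roman{enumi})}}
\item \textbf{Stability:} The signals $x_i,\hat x_i,z_{1,i},z_{2,i},\beta_i,\hat W_i,\tau_i$ are uniformly bounded and uniformly ultimately bounded (UUB).
\item \textbf{Tracking:} With a constant $c$ independent of the solution and of the control coefficients,
\begin{equation}\label{main}
\|p_i(t)-p_{r,i}(t)\|\le e^{-h_1t}\|z_{1,i}(0)\|+\kappa e^{-\mu t}\|\tilde x(0)\|+\delta,
\qquad \delta=\frac{c\,\Theta}{h_1h_2},
\end{equation}
for all $t\ge0$. Thus the position error converges exponentially to the ball of radius $\delta$, and $\delta\to0$ as $h_2\to\infty$ with $H_{1,i}$ and $\sigma$ fixed.
\end{enumerate}

This includes the tuning of \cite{nzy}: one may take $\lmin(H_{1,i})$ as large and $\sigma$ as small as desired, and then reach any accuracy by taking $\lmin(H_{2,i})$ large. The radius is not claimed to be uniform as $\sigma\to0$. The proof in \cite{nzy} has the same order of choice, since it builds $H_{2,i}$ from $H_{1,i}$ and its radius contains a weight bound that depends on $\sigma$.

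\section{Results}

Subsection A contains the whole proof of Theorem 1. Subsection B is a supplement showing that its hypotheses can be met.

\subsection{Theoretical Analysis}

The constants $c_1,c_2,c_3$ below do not depend on time, on the solution, or on the control coefficients.

\subsubsection{Proof of Stability}

By Assumption 2 and \eqref{conv}, the signals $\hat x_i$, $\phi_i$, and $\dot{\hat p}_i$ are uniformly bounded. Since $x_i\in\Omega_i$, the definitions \eqref{errors} give
\begin{equation}\label{zbound}
\|z_{1,i}\|\le c_1,\qquad \|\beta_i\|,\ \|z_{2,i}\|\le c_1(1+\bar h_1).
\end{equation}
For $\hat W=\col\{\hat W_i\}$, the update law \eqref{update} reads
\[
\dot{\hat W}=-(\gamma_1\sigma I+\gamma_2\mathcal L_s\otimes I)\hat W-\gamma_1\col\{S(x_i)z_{2,i}\},\qquad \hat W(0)=0.
\]
The matrix in parentheses is symmetric with eigenvalues at least $\gamma_1\sigma$, so Lemma 1 yields
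\begin{equation}\label{Wbound}
\|\hat W\|\le\sqrt{NN_n}\;c_1(1+\bar h_1)/\sigma .
\end{equation}
Then \eqref{control} bounds $\tau_i$. These bounds hold for all $t\ge0$ and all solutions considered, so they are also uniform ultimate bounds. This proves (i). The weight error $\hat W_i-W^*$ of \cite{nzy} is covered as well, because $W^*$ is constant. \hfill$\square$

\subsubsection{Proof of Tracking}

Substituting \eqref{control} into \eqref{plant} gives
\begin{equation}\label{mom}
M\dot\nu_i=-H_{2,i}z_{2,i}+w_i,\qquad w_i:=S^T(x_i)\hat W_i-J_i^Tz_{1,i}-F(x_i),\qquad \|w_i\|\le c_2\Theta,
\end{equation}
where the bound follows from \eqref{zbound}, \eqref{Wbound}, and $x_i\in\Omega_i$. Shift the position error by a multiple of the momentum:
\[
y_i=z_{1,i}+q_i,\qquad q_i=J_iH_{2,i}^{-1}M\nu_i .
\]
By \eqref{mom}, $\dot q_i$ contains the term $-J_iz_{2,i}$, which cancels the last term of \eqref{z1}. What remains is
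\[
\dot y_i=-H_{1,i}y_i+b_i,\qquad
b_i=H_{1,i}q_i+\dot J_iH_{2,i}^{-1}M\nu_i+J_iH_{2,i}^{-1}w_i .
\]
Both $M\nu_i$ and $\dot J_i=\sum_k\partial_kJ(p_i)\,(J_i\nu_i)_k$ are continuous functions of $x_i$, hence bounded on $\Omega_i$. Since $\|H_{2,i}^{-1}\|\le1/h_2$, we obtain $\|q_i\|\le c_3/h_2$ and $\|b_i\|\le c_3\Theta/h_2$. Apply Lemma 1 to $y_i$ and return to $z_{1,i}=y_i-q_i$:
\begin{equation}\label{close}
\|z_{1,i}(t)-e^{-H_{1,i}t}z_{1,i}(0)\|\le\frac{c_3\Theta}{h_1h_2}+\frac{2c_3}{h_2}\le\frac{3c_3\Theta}{h_1h_2},
\end{equation}
where the last step uses $h_1\le\Theta$. Finally, $p_i-p_{r,i}=z_{1,i}+(\hat p_i-p_0)$, so \eqref{close} and \eqref{conv} give \eqref{main} with $c=3c_3$. This proves (ii). \hfill$\square$

\subsection{Verification of the Hypotheses}

In \cite{nzy}, the convergence of the estimator is quoted and the compact sets are assumed. We establish both here.

\subsubsection{Convergence of the Estimator}

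The following is the standard argument for such protocols, due to Li et al.\ \cite{li}.

\medskip\noindent\textbf{Lemma 2:} Let Assumptions 1 and 3 hold. Suppose that $P\in\mathbb S^{2n}_+$ and that $P(A+\alpha_1\lambda K_1)$ has negative definite symmetric part for every eigenvalue $\lambda$ of $\mathcal L_1$. If $K_2=-B^TP$ and $\alpha_2\ge r^*$, then \eqref{conv} holds. One may always take $P=I$, $K_1=-I$, and $\alpha_1>\|A\|/\lmin(\mathcal L_1)$.

\medskip\noindent\emph{Proof.} We have $\col\{\phi_i\}=(\mathcal L_1\otimes I)\tilde x$. Hence the positive definite form $V=\tilde x^T(\mathcal L_1\otimes P)\tilde x$ satisfies, almost everywhere,
\[
\tfrac12\dot V=\tilde x^T\bigl(\mathcal L_1\otimes PA+\alpha_1\mathcal L_1^2\otimes PK_1\bigr)\tilde x
-\sum_{i=1}^N(K_2\phi_i)^T\bigl(\alpha_2f_1(K_2\phi_i)-r\bigr).
\]
Each summand is at least $(\alpha_2-r^*)\|K_2\phi_i\|\ge0$, whatever value replaces $f_1(0)$. In an orthonormal eigenbasis of $\mathcal L_1$, the first term splits into blocks $\lambda P(A+\alpha_1\lambda K_1)$, so it is negative definite. Thus $\dot V\le-2\mu V$ for some $\mu>0$, which gives \eqref{conv}. \hfill$\square$

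\subsubsection{Existence of the Compact Sets}

The constant $c$ depends on the sets $\Omega_i$. The next result shows that these sets need not grow when $h_2$ is increased.

\medskip\noindent\textbf{Proposition 1:} Let Assumptions 1--3 and \eqref{conv} hold. Fix $H_{1,i},\sigma,\gamma_1,\gamma_2$ and a bounded set of initial states with $\hat W_i(0)=0$. There are a compact set $\Omega$ and a number $h^*$ such that, whenever $h_2\ge h^*$, every solution from this set extends to $[0,\infty)$ and satisfies $x_i(t)\in\Omega$ for all $i$ and $t$.

\medskip\noindent\emph{Proof.} Choose a bound $\ell$ for all $\|z_{1,i}(0)\|$. Choose a bound $d$ for all $\|\nu_i(0)\|$ such that also $\|\beta_i\|\le d$ whenever $\|z_{1,i}\|\le\ell+1$. Put $\chi=(n\lmax(M)/\lmin(M))^{1/2}$. The inequalities
\begin{equation}\label{box}
\|z_{1,i}\|\le\ell+1,\qquad\|\nu_i\|\le\chi(2d+1)\qquad(i=1,\dots,N)
\end{equation}
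are strict at $t=0$ and confine each $x_i$ to a compact set $\Omega$ independent of the $H_{2,i}$. Take the constants of Subsection A for $\Omega_i=\Omega$, and choose $h^*$ so that $\delta<1$ and $c_2\Theta/h_2<1$ for $h_2\ge h^*$.

Suppose that equality first occurs in \eqref{box} at time $T$. The estimates \eqref{zbound}--\eqref{close} at time $t$ use compactness only on $[0,t]$, so they hold on $[0,T]$. By \eqref{close}, $\|z_{1,i}(T)\|\le\ell+\delta<\ell+1$.

For the velocity, write $M^{-1/2}H_{2,i}M^{-1/2}=Q\Lambda Q^T$ with $Q$ orthogonal and $\Lambda$ diagonal and positive. For $\zeta=Q^TM^{1/2}\nu_i$, equation \eqref{mom} becomes
\[
\dot\zeta=-\Lambda\zeta+\Lambda\eta,\qquad\eta=Q^TM^{1/2}\bigl(\beta_i+H_{2,i}^{-1}w_i\bigr).
\]
Applying Lemma 1 to each coordinate gives
\[
|\zeta_k(T)|\le|\zeta_k(0)|+\max_{[0,T]}\|\eta\|\le\lmax(M)^{1/2}\bigl(2d+c_2\Theta/h_2\bigr),
\]
and therefore $\|\nu_i(T)\|<\chi(2d+1)$. This contradicts the choice of $T$.

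Thus \eqref{box} and \eqref{Wbound} hold as long as the solution exists. The estimator evolves independently of the vehicles and is bounded. Along it, the equations for $x_i$ and $\hat W_i$ have continuous right-hand sides, so their bounded solutions extend to $[0,\infty)$. \hfill$\square$

\section{Conclusions}

The stability and tracking theorem of \cite{nzy} follows from two applications of one estimate for a stable linear filter. While the states remain in compact sets, leakage bounds the weights independently of the velocity gains. A shift by the momentum then shows that $z_{1,i}$ stays within $O(1/h_2)$ of the ideal response $e^{-H_{1,i}t}z_{1,i}(0)$ for all time, with the other coefficients fixed. For bounded initial states and sufficiently large velocity gains, the same estimates supply the compact sets. The network enters only as a bounded force, so the theorem does not depend on how well it approximates the dynamics. Quantifying the further accuracy gained by learning would require a separate analysis.

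\end{document}
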